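# Majority Is Optimal for Information Cascades up to a Vanishing Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ nodes of a graph that guess a hidden bit in turn. Each node sees the guesses of its earlier neighbors and a private signal that is right with probability $p>1/2$. Wan, Xia, Li and Moscibroda showed that the majority rule on a suitable random graph makes $\Theta(\log n)$ wrong guesses in expectation, which is optimal up to a constant factor over all topologies and algorithms.

We replace the constant factor by an additive error that tends to zero. On an explicit graph, the majority rule comes within $n^{-\Omega(1)}$ wrong guesses of the best algorithms on the best topology, and a polynomially small gap is unavoidable. Random graphs and layer graphs both lose a constant factor, which disproves the conjecture that a layer graph is optimal. If an additive constant is allowed, maximum degree four suffices: the majority rule on such graphs can match any given algorithms at all horizons simultaneously.

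## 1 Introduction

In an information cascade, people who decide in sequence stop using what they know and copy their predecessors. The urn experiment of Anderson and Holt [2] is the standard example. Each player privately draws a marble, which has the urn's majority color with probability $2/3$, and then announces a guess of that color. Once one color leads by two announcements, everybody repeats it. With constant probability, almost all players end up wrong.

Wan, Xia, Li and Moscibroda [17] moved this game to a graph. Under their *Majority Algorithm*, a node outputs the majority of its own signal and the guesses of its earlier neighbors. Their main result is that the random graph $G(n,q)$, for a suitable $q=\Theta(1/\log n)$, has $\Theta(\log n)$ wrong nodes in expectation, and that no topology and no algorithms achieve a smaller order. They conjectured that a layer graph is the best topology for the Majority Algorithm. They attributed the remaining gap to the weakness of that algorithm.

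A gap is natural to expect. The best unrestricted algorithms run a sequential test: nodes disclose their signals, against their own interest, until one value leads by about $\log n$. A majority node discloses its signal only when its neighbors are almost evenly split, and the graph is fixed before any signal is drawn.

In this paper we show that the gap nevertheless vanishes. Let $\mathrm{OPT}(n)$ be the least expected number of wrong nodes over all graphs and algorithms. Let $\mathrm{MAJ}(n)$ be the least number when all nodes use the Majority Algorithm. Our main result (Sections 4 and 5) is that, for every fixed $p\in(1/2,1)$,
$$
\mathrm{MAJ}(n)=\mathrm{OPT}(n)+n^{-\Theta(1)}=\min_{k\in\mathbb Z_{\ge0}}\Big\{\frac{1-p}{2p-1}\,k+n\Big(\frac{1-p}{p}\Big)^{k}\Big\}+o(1).
$$
In the urn experiment this is $\log_2 n+O(1)$, while every large layer graph has more than $3.9\log_2 n$ wrong nodes in expectation. Random graphs also miss the optimum by a constant factor, whatever $q$ is.

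We then restrict the designer of the graph. One graph that does not depend on $p$ has $O(\log n)$ wrong nodes for every $p$ (Section 4). Graphs of maximum degree four attain $\mathrm{OPT}(n)+O(1)$, using at most $2n$ edges in place of the $\Theta(n^2/\log n)$ edges of the random graph. When $n$ is unknown, we characterize the attainable error bounds up to an additive constant, and degree four attains all of them (Section 6).

## 2 Related Work

Cascades were introduced by Banerjee [5] and by Bikhchandani et al. [6], and were studied on networks by Acemoglu et al. [1]. Sgroi [14] isolates early agents as "guinea pigs". Bahar et al. [4] aggregate such agents through "celebrities" and also consider several layers of guinea pigs. Our roots and hub play these two roles. The papers [3, 4, 10] ask which networks make the fraction of wrong Bayesian agents vanish under a random order.

Two constructions are close to ours. Lu et al. [11] obtain a vanishing fraction of mistakes on butterfly networks, whose basic cell is the exchange of Section 6. Sugano [15] builds fixed networks on which Bayesian agents learn. There, as here, the history determines who reveals a signal, for example by showing an agent two opposite actions. These results do not identify the minimum number of mistakes.

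On the complete graph, Peres et al. [13] let Bayesian agents reveal their signals at random. They find the best error rate $\kappa_\star/t$ for agent $t$ in that model. In the urn experiment it sums to about $11.6\ln n$, compared with about $1.44\ln n$ here. Cheng et al. [8] give a deterministic cooperative protocol.

The unrestricted problem belongs to sequential analysis [9, 16], and Wan et al. [17] solve it by a threshold rule computed by dynamic programming. Our formula for $\mathrm{OPT}(n)$ is in essence the classical risk of Wald's test. Our contribution is that unweighted majority votes on a fixed graph attain it. To our knowledge, the previous guarantee for such votes was the constant factor of [17].

## 3 Preliminaries

We use the model of [17]. The ground truth $b\in\{0,1\}$ is uniform. Given $b$, the signals $s_1,s_2,\dots$ are independent, and each equals $b$ with probability $p\in(1/2,1)$. Node $i$ *hears* its neighbors of smaller index and outputs a function $c_i$ of their outputs and of $s_i$. Write $c^i=(c_1,\dots,c_i)$. A signal or output is *right* if it equals $b$, and $\mathcal E$ denotes the expected number of wrong nodes. We treat deterministic algorithms, since the general lower bounds pass to randomized ones by averaging.

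As in [17], the Majority Algorithm breaks ties in favor of the node's own signal. Thus a *source*, meaning a node that hears at most one node, outputs its signal. In our constructions every node hears an even number of nodes, so the upper bounds hold for any tie rule.

Implied constants depend only on $p$ unless stated otherwise. Put
$$
\rho=\frac{1-p}{p},\qquad \sigma=2\sqrt{p(1-p)},\qquad \kappa=\frac{1-p}{2p-1}=\frac{\rho}{1-\rho},\qquad \lambda=\frac{\kappa}{\ln(1/\rho)},
$$
$$
\Phi(n)=\min_{k\in\mathbb Z_{\ge 0}}\big(\kappa k+n\rho^k\big).
$$
Let $k_n$ attain the minimum. Comparing it with $k_n\pm1$ gives $\rho^{k_n}=\Theta(1/n)$, so $\Phi(n)=\lambda\ln n+O(1)$.

Given $c^{i-1}$, the map $s_i\mapsto c_i$ is constant or bijective. In the first case node $i$ is *forced*. In the second it *reveals*, which corresponds to the valid information of [17]. Let $T_i$ be the number of revealing nodes among the first $i$. Let $S_i$ be the number of right signals minus the number of wrong signals of these nodes, and put $\pi_i=\rho^{|S_i|}/(1+\rho^{|S_i|})$. Note that $\pi_i\le\rho^{S_i/2}$. The next two claims are standard.

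**Claim 3.1.** *For any graph and any algorithms:*

*(a) The expected number of wrong revealing nodes among the first $i$ is at least $\kappa\,\mathbb E S_i$. Equality holds if revealing nodes output their signals, as under the Majority Algorithm.*

*(b) Both $\rho^{S_i}$ and $\rho^{S_i/2}\sigma^{-T_i}$ are martingales of mean one. In particular, $\Pr[S_i\le -j]\le\rho^j$.*

*(c) Given $c^i$, the less likely value of $b$ has probability $\pi_i$, and $\mathbb E[S_i\mid c^i]=|S_i|(1-2\pi_i)$.*

*Proof.* Whether node $i$ reveals is determined by $c^{i-1}$. If it does, it is wrong with probability $1-p$ or $p$, according to whether it outputs or negates its signal. Also, $S$ then moves by $+1$ with probability $p$ and by $-1$ otherwise. So $\mathbb ES_i=(2p-1)\mathbb ET_i$, which gives (a). Part (b) follows from $p\rho+(1-p)/\rho=1$ and $p\rho^{1/2}+(1-p)\rho^{-1/2}=\sigma$. For (c), the vector $c^i$ determines the revealing nodes and their signals. Its likelihood is the product of the likelihoods of those signals, so Bayes' rule gives the claim. ∎

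**Claim 3.2.** *Among $a\ge2$ fixed signals, at most half are right with probability at most $\sigma^a$. The wrong ones lead by at least two with probability $\Omega(\sigma^a/\sqrt a)$.*

*Proof.* For the first bound, apply Markov's inequality to $\rho^{Y/2}$, where $Y$ is the number of right signals minus the number of wrong ones. For the second, apply Stirling's formula to the probability of exactly $\lceil a/2\rceil+1$ wrong signals. ∎

## 4 Hub Graphs

In this section all nodes use the Majority Algorithm. Put
$$
\theta=\frac{\ln\sigma}{\ln\rho},\qquad \eta=\frac{\ln 2}{\ln(1/(1-p))},\qquad \gamma=\theta(1-\eta).
$$
We have $0<\eta<1$. Also $0<\theta<1/2$, because $\rho<\sigma^2<1$. Hence $\gamma>0$.

**Theorem 4.1.** *There is an explicit graph on $n$ nodes on which the Majority Algorithm has*
$$\mathcal E\le\Phi(n)+O(n^{-\gamma}\log^2n).$$

Section 5 shows that no algorithms on any graph do better than $\Phi(n)-o(1)$. The same construction also handles an unknown signal accuracy.

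**Theorem 4.2.** *There are explicit graphs, depending only on $n$, on which the Majority Algorithm has $\mathcal E\le 14(2p-1)^{-3}\ln n+O(1)$ for every $p\in(1/2,1)$.*

The idea is to form a provisional answer at a hub, and to let each node that disagrees with the hub trigger two fresh signals. Disagreement then evolves as a branching process. It is subcritical when the hub is right and supercritical when the hub is wrong. If it survives, a committee decides the question again.

**Definition 4.3 (hub graphs).** Let $k\ge2$ and $m\ge1$. Let $R$ be a rooted tree with all leaves at depth $D$, in which every internal node has at least two children. Let $N_d$ be its number of nodes at depth $d$, and put $N=kN_D$. The hub graph contains $k$ disjoint copies of $R$, with leaves $\ell_1,\dots,\ell_N$ in total. Its nodes act in the following order.

1. The $k$ roots hear nobody.
2. The *hub* $x_0$ hears $2\lfloor k/2\rfloor$ of the roots.
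3. Each other tree node, in order of depth, hears its parent and the hub.
4. For $j=1,\dots,N$, each member of a *committee* $Q_j$ of $2m$ new nodes hears $x_{j-1}$ and $\ell_j$. Then a new node $x_j$ hears all of $Q_j$.
5. Every remaining node hears all of $Q_N$.

Steps 1–4 form the *core*, which has at most $6mN$ nodes. Step 5 forms the *tail*.

Both theorems rest on the following estimate (proof in Appendix A).

**Lemma 4.4.** *Let $u$ be the probability that a copy of $R$ has no root-to-leaf path whose signals are all right. If $6mN\le n$, then*
$$
\mathcal E\le k\sum_{d=0}^DN_d(1-p)^{d+1}+nu^k+2mN(1-p)^{D+1}+6mN\sigma^{k-1}+nN\sigma^{2m}.\tag{1}
$$

### 4.1 Proof of Theorem 4.1

Take $k=k_n$. Let $m$ be least with $\sigma^{2m}\le n^{-3}$, let $D$ be least with $(1-p)^D\le\sigma^k$, and let $R$ be the complete binary tree of depth $D$. Then $\sigma^k=\Theta(n^{-\theta})$ and $2^D=O(n^{\theta\eta})$. So $mN=O(n^{\theta\eta}\log^2n)$, and the core fits for large $n$.

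The first term of (1) is at most
$$k(1-p)\sum_{d\ge0}\big(2(1-p)\big)^d=\kappa k.$$
For the second term, let $u_d$ be the value of $u$ for depth $d$. Then $u_0=1-p\le\rho$ and $u_{d+1}=1-p+pu_d^2$. Since $1-p+p\rho^2=\rho$, induction gives $u\le\rho$. The first two terms therefore sum to at most $\Phi(n)$.

The third and fourth terms are $O(mN\sigma^k)=O(n^{-\gamma}\log^2n)$, and the last is at most $1/n$. ∎

### 4.2 Proof of Theorem 4.2

We use a tree that still percolates at its critical value $1/2$. Such trees, and the second moment argument below, are known from Lyons [12]. Give each node at depth $d-1$ eight children if $d+1$ is a power of two, and two children otherwise. Then
$$2^d(d+1)^2/4\le N_d\le2^d(d+1)^2.$$
Take $k=\lceil14\ln n\rceil$, $D=\lceil\sqrt{\ln n}\,\rceil$ and $m=\lceil\ln^2n\rceil$, so that $mN=n^{o(1)}$.

Let $X$ count the root-to-leaf paths of $R$ whose signals are all right. Let $J$ be the depth of the last common ancestor of two independent uniform leaves. Since $\Pr[J\ge d]=1/N_d$,
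$$
\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E\,p^{-(J+1)}\le\sum_{d=0}^D\frac{2^{d+1}}{N_d}\le8\sum_{d\ge0}\frac1{(d+1)^2}<14.
$$
By Cauchy–Schwarz, $\Pr[X>0]\ge1/14$, so $nu^k\le1$.

With $y=2(1-p)<1$, the first term of (1) is at most
$$k(1-p)\sum_{d\ge0}(d+1)^2y^d=\frac{k(1-p)(1+y)}{(1-y)^3}\le\frac{k}{(2p-1)^3}.$$
The third term is $O(y^D\log^4n)$, the fourth is $n^{-\Omega(1)}$, and the last is $n^{-\omega(1)}$. All three tend to zero. ∎

## 5 General Lower Bound

In this section we show that hub graphs are optimal up to $o(1)$, and that the topologies of [17] are not. Recall that a *layer graph* splits the nodes into consecutive layers, and each node hears exactly the previous layer. Put
$$\beta=\frac{\ln(1/\sigma)}{(2p-1)\ln(1/\rho)}.$$
With $x=2p-1$, the numerator is $\sum_{i\ge1}x^{2i}/(2i)$ and the denominator is $\sum_{i\ge1}2x^{2i}/(2i-1)$. Hence $\beta<1/2$.

**Theorem 5.1.** $\Phi(n)-O(n^{-1}\log^2n)\le\mathrm{OPT}(n)\le\Phi(n)$.

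**Theorem 5.2.** *Suppose that all nodes use the Majority Algorithm and $n$ is large.*

*(a) Every graph has $\mathcal E\ge\Phi(n)+\Omega(n^{-1/2})$.*

*(b) For fixed $\Delta$, every graph of maximum degree at most $\Delta$ has $\mathcal E\ge\Phi(n)+\Omega_\Delta(1)$.*

*(c) There is $\varepsilon=\varepsilon(p)>0$ such that $G(n,q)$ has $\mathcal E\ge(\lambda+\varepsilon)\ln n$ for every $q$.*

*(d) Every layer graph has $\mathcal E\ge(\lambda/\beta-o(1))\ln n$.*

Theorems 4.1, 5.1 and 5.2(a) give the main result stated in the introduction. By (d), layer graphs lose a factor greater than two. Thus Conjecture 1 of [17] fails for every $p$ once $n$ is large.

The key point is that mistakes of forced nodes in a small set are paid in addition to $\Phi(n)$.

**Lemma 5.3.** *Let $A$ be a fixed set of at most $n/4$ nodes, and let $W(A)$ be the expected number of nodes of $A$ that are forced and wrong. For any graph and any algorithms,*
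$$\mathcal E\ge\Phi(n)+W(A)-O\Big(\frac{(|A|+\log n)\log n}{n}\Big).$$

*Proof.* Let $t$ be least with $\sigma^t\le n^{-2}$. Put $n'=n-|A|-t$, which is at least $n/2$ for large $n$. If $T_n\le t$, there are at least $n'$ forced nodes outside $A$. Given $c^n$, each of them is wrong with probability at least $\pi_n$. By Claim 3.1(b),
$$\mathbb E\big[\pi_n\mathbf 1\{T_n>t\}\big]\le\sigma^t\,\mathbb E\big[\rho^{S_n/2}\sigma^{-T_n}\big]\le n^{-2}.$$
Add the mistakes of revealing nodes, of forced nodes in $A$, and of forced nodes outside $A$. Claim 3.1(a) and (c) give
$$\mathcal E\ge W(A)+\mathbb Eg-1/n,\qquad g=\kappa|S_n|(1-2\pi_n)+n'\pi_n.$$
If $\pi_n\ge2\Phi(n)/n$, then $g\ge\Phi(n)$. Otherwise we use $\pi_n=(1-\pi_n)\rho^{|S_n|}$ to get
$$g\ge(1-2\pi_n)\frac{n'}n\big(\kappa|S_n|+n\rho^{|S_n|}\big)\ge\Big(1-\frac{4\Phi(n)}n\Big)\frac{n'}n\,\Phi(n).$$
Since $t$ and $\Phi(n)$ are $O(\log n)$, the lemma follows. ∎

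### 5.1 Proof of Theorem 5.1

The lower bound is Lemma 5.3 with $A=\emptyset$. For the upper bound, run Wald's test on the complete graph. Nodes output their signals until one value leads by $k=k_n$, and all later nodes output that value. Revealing nodes contribute $\kappa\,\mathbb ES_n\le\kappa k$. A forced node is wrong only if $S_n=-k$, which has probability at most $\rho^k$. ∎

### 5.2 Proof of Theorem 5.2

For (a) and (b) we may assume $\mathcal E\le\Phi(n)+1$. Each source is wrong with probability $1-p$, so the number of sources is at most
$$\frac{\Phi(n)+1}{1-p}=\frac{\ln n}{(2p-1)\ln(1/\rho)}+O(1).$$
Let $v$ be the first node that is not a source. It hears $a\ge2$ nodes, all of them sources. By Claim 3.2,
$$W(\{v\})=\Omega(\sigma^a/\sqrt a)=\Omega\big(n^{-\beta}/\sqrt{\log n}\big).$$
If $a\le\Delta$, the same claim gives $W(\{v\})=\Omega_\Delta(1)$. Since $\beta<1/2$, Lemma 5.3 yields (a) and (b). Parts (c) and (d) are proved in Appendix B. ∎

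## 6 Optimal Bounded-Degree Topology

Hub graphs have nodes of large degree and are built for a known $n$. In this section we remove both features at the price of an additive constant, which Theorem 5.2(b) shows is necessary. For a graph on $\{1,2,\dots\}$, let $\mathcal E[n]$ be the expected number of wrong nodes among the first $n$.

**Theorem 6.1.** *There is a constant $C=C(p)$ with the following properties.*

*(a) Every infinite graph, with any algorithms, satisfies $\sum_{n\ge1}e^{-\mathcal E[n]/\lambda}\le C$.*

*(b) Let $F\ge0$ be nondecreasing, with $K=\sum_{n\ge1}e^{-F(n)/\lambda}<\infty$. Then on some infinite graph of maximum degree four, the Majority Algorithm has $\mathcal E[n]\le F(n)+2K+C$ for all $n$.*

**Corollary 6.2.**

*(i) Given any algorithms on any infinite graph, the Majority Algorithm on some graph of maximum degree four exceeds their value of $\mathcal E[n]$ by at most $O(1)$, for all $n$ simultaneously.*

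*(ii) For every $n$, the Majority Algorithm on some $n$-node graph of maximum degree four has $\mathcal E\le\mathrm{OPT}(n)+O(1)$.*

*(iii) The bound $\mathcal E[n]\le\lambda(\ln n+a\ln\ln n)+O(1)$ can hold for all large $n$ if and only if $a>1$. This is true both for arbitrary algorithms and for the Majority Algorithm with maximum degree four.*

*Proof.* For (i), apply part (b) to the error curve of the given algorithms. It has $K\le C$ by part (a). For (ii), take $F(t)=\lambda\ln\max(n,t^2/n)$, which has $K\le2$, and keep the first $n$ nodes. For (iii), the series $\sum 1/(n\ln^an)$ converges exactly when $a>1$. ∎

Degree four is the least possible. A graph of maximum degree three has at most $3n/2$ edges, hence at least $n/4$ sources, and so the Majority Algorithm has $\mathcal E=\Omega(n)$.

**Definition 6.3 (pool graphs).** A *pool* is a list of slots, each occupied by a node. Nodes are created by two operations.

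- An *insertion* adds a slot, occupied by a new node that hears nobody.
- An *exchange* of two slots creates two nodes. Each hears the two current occupants, and the new nodes then replace them.

Stage 1 is one insertion. Given integers $L_j\ge j^3$, stage $j\ge2$ has three parts.

1. Insert slot $j$. It is *active*, and all other slots are inactive.
2. Perform $\lfloor\log_2j\rfloor$ *spreading rounds*. In each round, the active slots are exchanged with distinct inactive slots, which then become active.
3. Perform $L_j$ *random exchanges*, on independent uniform pairs of distinct slots.

Every node hears at most two nodes and is heard by at most two.

**Remark.** The pool stores the statistic of Wald's test. Exchanging two agreeing occupants creates two forced copies of them. Exchanging two disagreeing occupants removes a pair that cancels and adds two revealed signals. So if $Z$ of the $j$ occupants are wrong, then after every operation
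$$S=j-2Z.\tag{2}$$
Forced mistakes arise only when two wrong occupants are exchanged. We call this a *collision*, and it costs two mistakes. The spreading rounds make collisions rare.

**Lemma 6.4.** *There is $\alpha=\alpha(p)>0$ such that the expected number of collisions in stage $j$, over the signals and the random pairs, is at most $L_j\rho^j+O(j^{-1-\alpha})$.*

*Proof.* See Appendix C.1. ∎

### 6.1 Proof of Theorem 6.1

Part (a) is proved in Appendix C.2. For (b), note that $K<\infty$ forces $F(n)\to\infty$. Let $t_j$ be the number of nodes at the end of stage $j$, which does not depend on the random pairs. Choose $L_2,L_3,\dots$ in turn, with $L_j\ge j^3$ least such that $F(t_j)\ge\kappa j$.

Consider a random exchange of stage $j$ after the first $j^3$, and suppose that it starts when there are $t$ nodes. By minimality $F(t)<\kappa j$, so $\rho^j=e^{-\kappa j/\lambda}\le e^{-F(t)/\lambda}$. Different exchanges have different values of $t$. Hence
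$$\sum_jL_j\rho^j\le\sum_jj^3\rho^j+K.$$
By Lemma 6.4, the expected number of collisions over all stages is at most $K+O(1)$. Fix a choice of the random pairs for which this bound holds. On the resulting graph, forced nodes make at most $2K+O(1)$ mistakes in expectation.

Suppose that node $n$ is created in stage $k$, by an operation whose last node is $n'\ge n$. By (2) and Claim 3.1(a), the revealing nodes up to $n'$ make $\kappa\,\mathbb ES_{n'}\le\kappa k$ mistakes in expectation. If $k\ge3$, then $\kappa(k-1)\le F(t_{k-1})\le F(n)$. So $\kappa k\le F(n)+2\kappa$ in all cases, which proves (b). ∎

## 7 Conclusion

With the right topology, restricting all nodes to the Majority Algorithm costs only $n^{-\Theta(1)}$ additional mistakes. Restricting the degree to four costs $\Theta(1)$, even when the horizon is unknown. Several questions remain open.

- What is the exact exponent of $\mathrm{MAJ}(n)-\mathrm{OPT}(n)$?
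- Our graphs use the order of the nodes, which $G(n,q)$ does not. What is the best leading constant under a uniformly random order?
- Which leading constants can one graph attain for all $p$ at once?

## A Proof on Hub Graphs

### A.1 Proof of Lemma 4.4

Let $B$ be the event that some committee has at most $m$ right signals. By Claim 3.2, $\Pr[B]\le N\sigma^{2m}$. On $B$ we count all $n$ nodes as wrong, which gives the last term of (1). From now on suppose that $B$ fails.

If $x_{j-1}$ and $\ell_j$ are both right, then all of $Q_j$ is right. If exactly one is right, the members of $Q_j$ output their signals, and at least $m+1$ of these are right. In both cases, every node that hears $Q_j$ has at least $m+1$ right votes among its $2m+1$, so it is right. By induction on $j$, the whole tail is right unless the hub and all leaves are wrong.

Call a tree node *good* if all signals on the path from its root to it, inclusive, are right. Call it *bad* if they are all wrong. These notions do not refer to the hub, and we bound each count below by its unconditional expectation.

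*Suppose that the hub is right.* A child of a right tree node is then right, and a child of a wrong one outputs its signal. So the wrong tree nodes are exactly the bad ones, whose expected number is the first term of (1). Every $x_j$ is right, and so is the tail. A committee $Q_j$ has a wrong member only if $\ell_j$ is bad, which gives the third term.

*Suppose that the hub is wrong.* This has probability at most $\sigma^{k-1}$ by Claim 3.2. Counting the whole core as wrong gives the fourth term. A child of a wrong tree node is now wrong, and a child of a right one outputs its signal. So the right tree nodes are exactly the good ones. The tail can therefore contain a wrong node only if none of the $k$ trees has a good leaf. That event has probability $u^k$, which gives the second term. ∎

## B Proofs for General Lower Bound

### B.1 Proof of Theorem 5.2(c)

We may assume $\mathcal E\le2\lambda\ln n$, so $q>0$. The expected number of sources is at most
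$$\sum_{i\ge0}\Pr[\mathrm{Bin}(i,q)\le1]=2/q.$$
If all sources have wrong signals, then all nodes are wrong, by induction along the order. Jensen's inequality gives $\mathcal E\ge n(1-p)^{2/q}$, so $1/q=\Omega(\log n)$. The expected number of nodes that hear nobody is $(1-(1-q)^n)/q=\Omega(\min(n,1/q))$. Each is wrong with probability $1-p$, so also $1/q=O(\log n)$.

Put $t=\lfloor1/q\rfloor$ and $A=\{t+1,\dots,2t\}$. For $i\in A$, consider the event that $i$ hears exactly two nodes, both among the first $t$, and that neither of them hears anybody. Its probability is at least
$$\binom t2q^2(1-q)^{4t}=\Omega(1).$$
Given this event, $i$ is forced and wrong with probability $(1-p)^2$. So the average of $W(A)$ over the graph is $\Omega(\log n)$. Averaging Lemma 5.3 over the graph finishes the proof. ∎

### B.2 Proof of Theorem 5.2(d)

We may assume $\mathcal E\le(\lambda/\beta)\ln n$, so there are $O(\log n)$ sources. Cut the sequence of layers after every layer of size one. Each piece begins with a layer of sources, so some piece has $\Omega(n/\log n)$ nodes. Its first layer has size $a$, where $2\le a=O(\log n)$.

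Every layer of this piece, except possibly the last, has at least two nodes. So if the wrong signals lead by two in the first layer, all later layers of the piece are wrong. Claim 3.2 gives
$$\frac{\sigma^a}{\sqrt a}\cdot\frac n{\log n}=O(\log n),$$
and thus $a\ge(1-o(1))\ln n/\ln(1/\sigma)$. Finally, $\mathcal E\ge(1-p)a$ and $(1-p)/\ln(1/\sigma)=\lambda/\beta$. ∎

## C On the Optimal Bounded-Degree Topology

### C.1 Proof of Lemma 6.4

Call the pool *clean* if $Z=0$ and *mixed* if $0<Z<j$. During the random exchanges, $Z$ is a Markov chain with absorbing states $0$ and $j$. In state $z$, a disagreeing pair is chosen with probability
$$\mu(z)=\frac{2z(j-z)}{j(j-1)}.$$
The next state is then $z-1+\mathrm{Bin}(2,1-p)$. Otherwise the state is unchanged.

(1) *Pools that are entirely wrong.* Before any given random exchange, $\Pr[Z=j]\le\rho^j$ by equation (2) and Claim 3.1(b). Such exchanges contribute at most $L_j\rho^j$ collisions in expectation. Let $X$ count the other collisions of the stage, namely those in spreading rounds or in a mixed pool.

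(2) *Stages that do not start clean.* In a mixed state $\mu(z)\ge2/j$, so $Z$ decreases in expectation by at least $2(2p-1)/j$ per exchange. From any state, the expected number of random exchanges made on a mixed pool is therefore at most $j^2/(2(2p-1))$.

By Markov's inequality, each block of $\lceil j^2/(2p-1)\rceil$ random exchanges ends in a mixed pool with conditional probability at most $1/2$. Since $L_j\ge j^3$ and $\Pr[Z=j]\le\rho^j$, stage $j$ ends clean except with probability $O(e^{-\delta j})$, for some $\delta=\delta(p)>0$.

There are fewer than $j$ spreading exchanges, so $X$ has conditional expectation $O(j^2)$ from any starting pool. The event that stage $j-1$ does not end clean thus contributes $O(j^2e^{-\delta j})$ to $\mathbb EX$.

(3) *Spreading after a clean start.* Now condition on stage $j-1$ ending clean. Every spreading exchange involves an inactive slot, whose occupant is right, so none is a collision. From round to round, the wrong occupants form a Galton–Watson process. It starts from at most one individual and has offspring generating function
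$$f(x)=(p+(1-p)x)^2.$$
This function is convex, with $f(1)=1$ and $f(1/\rho)=4p^2$. Hence $0\le f(x)-1\le\nu(x-1)$ on $[1,1/\rho]$, where
$$\nu=\frac{4p^2-1}{1/\rho-1}=1-p(2p-1)<1.$$
Put $V(z)=\rho^{-z}-1\ge0$ and $\alpha=\log_2(1/\nu)$. Iterating the bound on $f$ shows that, at the end of the spreading rounds,
$$\mathbb EV(Z)\le\nu^{\lfloor\log_2j\rfloor}(1/\rho-1)=O(j^{-\alpha}).$$

(4) *Random exchanges after a clean start.* Since $\rho f(1/\rho)=\sigma^2$, a random exchange in a mixed state $z$ decreases $V$ in expectation by $(1-\sigma^2)\rho^{-z}\mu(z)$. It is a collision with probability
$$\frac{z(z-1)}{j(j-1)}=\frac{z-1}{2(j-z)}\,\mu(z)\le\frac{z^2}{2j}\,\mu(z),$$
where we used $(z+1)(j-z)\ge j$. As $z^2\rho^z$ is bounded, this probability is $O(1/j)$ times the expected decrease of $V$. In the absorbing states $V$ does not change. Summing over the random exchanges and using step (3), the expected value of $X$ after a clean start is $O(j^{-1-\alpha})$.

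Adding the contributions of steps (1), (2) and (4) proves the lemma. ∎

### C.2 Proof of Theorem 6.1(a)

Put $w_i=\mathbb E\pi_i\le1/2$ and $P_n=\sum_{i=0}^{n-1}w_i$. Let $I_i$ indicate that node $i+1$ reveals. By Claim 3.1(c), node $i+1$ is forced and wrong with probability at least $w_i-\mathbb E[\pi_iI_i]$. Moreover,
$$(1-\sigma)\,\mathbb E[\pi_iI_i]\le(1-\sigma)\,\mathbb E[\rho^{S_i/2}I_i]=\mathbb E\rho^{S_i/2}-\mathbb E\rho^{S_{i+1}/2}.$$
The right side telescopes to at most one. With Claim 3.1(a), this gives
$$\mathcal E[n]\ge\kappa\,\mathbb ES_n+P_n-\frac1{1-\sigma}.\tag{3}$$

Next we prove a form of the Bretagnolle–Huber inequality [7]. By Claim 3.1(b),
$$\mathbb E|S_n|=\mathbb ES_n+2\sum_{j\ge1}\Pr[S_n\le-j]\le\mathbb ES_n+2\kappa.$$
Jensen's inequality then gives
$$w_n\ge\tfrac12\,\mathbb E\rho^{|S_n|}\ge\tfrac12\,\rho^{\mathbb ES_n+2\kappa}.\tag{4}$$

Since $e^{-\kappa/\lambda}=\rho$ and $P_{n+1}-P_n=w_n\le1/2$, inequalities (3) and (4) yield
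$$e^{-\mathcal E[n]/\lambda}=O\big(w_ne^{-P_n/\lambda}\big)=O\Big(\int_{P_n}^{P_{n+1}}e^{-x/\lambda}\,dx\Big).$$
The integrals sum to at most $\lambda$, which completes the proof. ∎
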